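# Limits of robust synchronization for machines with phase-dependent inertia and damping

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a follower that must match the velocity of a leader, which is a mechanical system with a compact configuration space and position-dependent inertia and viscous damping. The follower receives the leader's phase with error at most $\varepsilon$ and its input with error at most $\Delta$. The leader's speed is at most $V$, and its input is at most a large fixed multiple of $V^2$. For small $\varepsilon$, large $V$, and $\Delta$ between a fixed multiple of $\varepsilon$ and $V$, we prove that the least worst-case steady-state velocity error over all causal schemes lies between $2/5$ and $5$ times
$$\sqrt{\varepsilon\Delta+\kappa\varepsilon^2V^2+\sigma\varepsilon^2V}.$$
Here $\kappa$ is the largest absolute sectional curvature of the inertia. The constant $\sigma$, which is needed only when $\kappa=0$, measures the circulation of the damping's gradient around closed paths. The optimal error therefore grows like $V$, like $\sqrt V$, or not at all. We construct a follower that does not know $V$, attains the optimal order, and also locks its phase to the leader's. For coupled rotors with constant inertia and $\sigma>0$, we show that a delay in the measurements forces the $\sqrt V$ growth even at a suitable constant torque.

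## I. Introduction

Making one dynamical system reproduce the motion of another from a transmitted signal is a basic task in physics and engineering. Its modern study was prompted by the scheme of Pecora and Carroll [1], and it is closely tied to observer design [2]. A generator that is about to be connected to a running power system faces this task, as does a robot that follows another one.

When the transmitted signal is corrupted, one would like the synchronization error to be input-to-state stable (ISS) with respect to the corruption. Few systems are known to allow this, and an ISS observer can exist only under a strong detectability condition [3]. Shim and Liberzon [4] therefore introduced a weaker, quasi-ISS property, in which the gain may depend on bounds on the leader's state and input. This property was applied to chaotic synchronization in [5]. It leaves open how fast the gain has to grow with those bounds.

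In power systems, phase measurements can be corrupted deliberately by attacks on the sensor's clock [6], [7]. Ajala, Domínguez-García and Liberzon [8] designed a follower generator whose frequency error is bounded in terms of such a disturbance, although its phase may drift. When the damping depends on the phase, their estimate is only quasi-ISS, and its gain contains a term proportional to the leader's speed. Since generators run fast, it matters whether this term belongs to the design or to the machine.

For mechanical systems, the design side is well developed. Machines with flat inertia admit simple observers, related to linearization by output injection [9]–[11], and general ones admit globally convergent observers [12]. Intrinsic observers were developed in [13]–[15]. In particular, Bonnabel [14] uses a gain that increases with the square root of the curvature, and remarks that this increases the sensitivity to noise. These works analyze particular designs. Limits valid for every design are known for signals with a bounded second derivative [16], [17], and a related inequality for one curve on a manifold is given in [18]. Those limits do not involve the inertia or the damping.

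In this paper, we determine the optimal error up to absolute factors, for small phase disturbances and high speeds, for every machine with a compact configuration space and smooth viscous damping (Theorem 1). Two constants of the machine decide the answer. One is the curvature of the inertia. The other comes from the damping, and it produces an intermediate square-root regime even when the inertia is constant. Both constants vanish for the generator in [8], so the speed dependence found there can be removed. The square-root regime can already occur for two rotors.

Section II describes the model. Section III constructs a follower, and Section IV proves the two-sided estimate. Section V applies the results to generators and treats delay attacks. Section VI concludes, and the Appendix contains a geometric computation.

## II. System description

Let $Q$ be a compact connected manifold without boundary, whose points we call phases. The kinetic energy defines a smooth Riemannian metric on $Q$, with norm $|\cdot|$, covariant derivative $\nabla_t$ and curvature tensor $R$. For $n$ rotors, $Q$ is a torus and the metric is the inertia matrix. The leader ($i=1$) and the follower ($i=2$) obey
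$$\dot q_i=v_i,\qquad \nabla_t v_i=u_i-D(q_i)v_i. \tag{1}$$
The damping $D$ is a smooth field of linear maps, on which we impose no sign condition. The input $u_i$ collects all other forces per unit inertia, including the load. The follower knows its own state and can apply any input, so a different inertia or damping on its side could be cancelled by feedback.

As in [13], [19], vectors at nearby phases are compared by parallel transport $P_{a\to b}$ along the shortest geodesic.

*Signal measurements.* The follower receives a phase $y(t)$ and a vector $\tilde u(t)\in T_{y(t)}Q$ satisfying
$$\operatorname{dist}(y,q_1)\le\varepsilon,\qquad |P_{y\to q_1}\tilde u-u_1|\le\Delta. \tag{2}$$
For rotors with constant inertia, this says that $y=q_1+d$ with $|d|\le\varepsilon$, and that $|\tilde u-u_1|\le\Delta$. An unknown load contributes its size to $\Delta$. A known force that is $k$-Lipschitz in the phase contributes $k\varepsilon$. All signals are piecewise continuous.

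*Synchronization error.* Fix $U\ge1$. A motion of the leader is *admissible* if $|v_1|\le V$ and $|u_1|\le UV^2$. A *scheme* is any map that assigns a vector $\hat v(t)\in T_{y(t)}Q$ to the data on $[0,t]$. A physical follower near $y$ defines the scheme $\hat v=P_{q_2\to y}v_2$. We study
$$E(V,\varepsilon,\Delta):=\inf_{\text{schemes}}\ \sup\ \limsup_{t\to\infty}\,|\hat v(t)-P_{q_1\to y}v_1(t)|,$$
where the supremum is over all admissible motions and all data satisfying (2).

Throughout, $V\ge1$. The letter $C$ and the $O(\cdot)$ terms denote constants that depend only on the machine and on $U$, unless stated otherwise.

*Constants of the machine.* Let $\kappa$ be the maximum absolute value of the sectional curvature. Equivalently, $\kappa$ is the largest norm of $J\mapsto R(J,v)v$ over unit vectors $v$. If $\kappa>0$, we set $\sigma:=0$.

If $\kappa=0$, Bieberbach's theorem [20] states that $Q$ is finitely covered by a flat torus $\mathbb R^n/\Lambda$. We then work in Euclidean coordinates, in which $D$ is a $\Lambda$-periodic matrix function. For a closed piecewise $C^1$ path $c$ on this torus, of length $\ell(c)>0$, define
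$$B_cJ:=\frac1{\ell(c)}\oint_c\partial_JD(x)\,dx,\qquad \sigma:=\sup_c\|B_c\|, \tag{3}$$
where $\partial_J$ is the derivative in the direction $J$. Any path can be closed by adding a segment of bounded length. Hence every piecewise $C^1$ path of length $\ell$ satisfies
$$\Big|\int\partial_JD(x)\,dx\Big|\le(\sigma\ell+C)|J|. \tag{4}$$
We put $\alpha:=1$ if $\kappa>0$, $\alpha:=1/2$ if $\sigma>0$, and $\alpha:=0$ otherwise.

**Lemma 1.** *Let $\kappa=0$. Then $\sigma=0$ if and only if $D$ is the Jacobian of a map $G:\mathbb R^n\to\mathbb R^n$.*

*Proof:* If $D$ is a Jacobian, then $\partial_JD\,dx$ is the differential of the periodic function $DJ$, so $\sigma=0$. Conversely, if $\sigma=0$, then $\partial_JD\,dx$ is closed for every $J$. The 2-form $d(D\,dx)$ therefore has constant coefficients. These are sums of derivatives of periodic functions, so they vanish. The Poincaré lemma provides $G$. ∎

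*Relative motion.* For nearby $C^1$ curves $q$ and $\bar q$, write
$$P:=P_{\bar q\to q},\qquad \xi:=\exp_q^{-1}\bar q,\qquad e:=P\dot{\bar q}-\dot q.$$
The following standard estimates are derived in the Appendix.

**Lemma 2.** *There is $r_0>0$ such that, for $|\xi|\le r_0$ and every vector field $Z$ along $\bar q$,*
$$|\nabla_t\xi-e|\le C|\xi|^2(|\dot q|+|e|), \tag{5}$$
$$|\nabla_t(PZ)-P\nabla_tZ+R(\xi,\dot q)PZ|\le C(|\xi||e|+|\xi|^2|\dot q|)|Z|. \tag{6}$$
*Transport around a geodesic triangle with sides at most $r_0/2$ differs from the identity by at most $C$ times the product of its shortest and longest sides.*

Suppose that $q$ and $\bar q$ solve (1) with inputs $u$ and $\bar u$, at speeds at most $2V$. Taking $Z=\dot{\bar q}$ gives
$$\begin{aligned}\nabla_t\xi&=e+O(|\xi|^2V),\\ \nabla_te&=P\bar u-u-R(\xi,\dot q)\dot q+O\big(|\xi|^2V^2+|\xi||e|V+|\xi|V+|e|\big).\end{aligned} \tag{7}$$
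When $\kappa=0$, we have instead the exact equations
$$\dot\xi=e,\qquad \dot e=\bar u-u-\big(D(q+\xi)-D(q)\big)\dot q-D(q+\xi)e. \tag{8}$$

## III. Controlled synchronization

### A. Control design

Let $\eta:=\exp_{q_2}^{-1}y$ be the measured phase mismatch. We use the control law
$$u_2=P_{y\to q_2}\tilde u+\lambda^2(3\eta-\zeta),\qquad \nabla_t\zeta=\lambda(8\eta-3\zeta), \tag{9}$$
with gain $\lambda$ and filter state $\zeta\in T_{q_2}Q$. This is a proportional-derivative law with a filtered derivative, of the kind used in [21]. It differs from the design in [8] in that the damping is never evaluated at the measured phase.

When $\kappa=0$, we run (9) in $\mathbb R^n$ with the unwrapped measurement, so that $\eta=y-q_2$ is always defined. Unwrapping is causal if $\varepsilon$ is below a quarter of the injectivity radius. Indeed, lift any continuous curve that has stayed within $\varepsilon$ of $y$, and choose the nearest lift of $y(t)$. Two such lifted curves that start close together stay within $2\varepsilon$ of each other, so they give the same lift of $y$.

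The follower monitors the conditions
$$A|v_2|^\alpha\le\lambda\quad\text{and, if }\kappa>0,\quad \operatorname{dist}(q_2,y)\le r/2,\ \ |\tilde u|\le\lambda^2, \tag{10}$$
where $A$ and $r$ are constants chosen below. For $\alpha=0$, the test is simply $A\le\lambda$.

### B. Synchronization analysis

In this subsection, $\xi$, $e$ and $P$ refer to $q=q_1$ and $\bar q=q_2$. Let $X:=(\xi,\ e/\lambda,\ P\zeta)$.

**Lemma 3.** *There are $A,r>0$ with the following property. Let $\lambda\ge A$ and $\varepsilon\le r/8$. Suppose that (9) is applied and (10) holds on $[t_0,t_1)$, with $\zeta(t_0)=0$ if $\kappa>0$. Then on this interval*
$$|X(t)|\le C\exp\big(-\lambda(t-t_0)/4\big)|X(t_0)|+C(\varepsilon+\Delta/\lambda^2). \tag{11}$$

*Proof:* In a frame that is parallel along $q_1$, write
$$\dot X=\lambda(HX+W),\qquad H:=\begin{pmatrix}0&I&0\\-3I&0&-I\\-8I&0&-3I\end{pmatrix}.$$
All eigenvalues of $H$ equal $-1$, so $\|\exp(Hs)\|\le c_H\exp(-s/2)$ for some $c_H$. By Gronwall's inequality, it suffices to show that
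$$|W|\le|X|/(4c_H)+C(\varepsilon+\Delta/\lambda^2). \tag{12}$$
We have $P\eta=-\xi+O(\varepsilon)$, and the two damping forces differ by $O(|\xi||v_2|+|e|)$.

If $\alpha=1/2$, there are no curvature terms, and $|v_2|\le\lambda^2/A^2$. The damping contributes at most $C|X|/A$ to $W$. Thus (12) holds for large $A$.

If $\alpha=0$, replace $e$ in $X$ by $p:=e+G(q_2)-G(q_1)$, with $G$ from Lemma 1. Then $\dot p=u_2-u_1$ exactly, and $|p-e|\le C|\xi|$. For large $A$, the replacement changes $|X|$ by at most a factor of two. The only term of $W$ not caused by the disturbances is $(e-p)/\lambda=O(|X|/A)$, and (12) follows.

If $\alpha=1$, then (9) and (10) give $|\xi|\le r$, $|\zeta|\le2r$ and $|v_2|\le\lambda/A$. Apply Lemma 2, using $|v_1|\le|v_2|+|e|$. Apart from the disturbances, the three rows of $W$ are bounded by $C$ times
$$\frac{|\xi|^2(|v_2|+|e|)}{\lambda},\qquad \frac{|\xi|(|v_2|+|e|)|v_2|+|\xi||v_2|+|e|}{\lambda^2},\qquad \frac{|\xi|(|v_2|+|e|)|\zeta|}{\lambda}.$$
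Their sum is at most $C(r+1/A)|X|$. The triangle estimate gives
$$|PP_{y\to q_2}\tilde u-u_1|\le\Delta+C\varepsilon|\tilde u|\le\Delta+C\varepsilon\lambda^2.$$
So (12) holds for small $r$ and large $A$. ∎

*Synchronization procedure.* The follower works in stages, starting with $\lambda=\lambda_0$. At the beginning of a stage, it samples $y$ and steers itself to rest at the sampled phase in time $1/\lambda$. It then sets $\zeta=0$ and applies (9). As soon as (10) fails, it doubles $\lambda$ and begins a new stage. The procedure does not use $V$.

**Proposition 1.** *There is $\varepsilon_0>0$ such that the following holds for $\lambda_0\ge A$, $\varepsilon\le\varepsilon_0$ and $\Delta\le\varepsilon_0\lambda_0^2$. For every admissible leader and every initial state of the follower, there are finitely many stages, and*
$$\limsup_{t\to\infty}|e|\le C\Big(\lambda_0\varepsilon+\frac{\Delta}{\lambda_0}+\varepsilon V^\alpha\Big),\qquad \limsup_{t\to\infty}\operatorname{dist}(q_1,q_2)\le C\Big(\varepsilon+\frac{\Delta}{\lambda_0^2}\Big).$$
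*The first bound also holds for the error of the scheme $\hat v=P_{q_2\to y}v_2$.*

*Proof:* After the steering step, $|X|\le C(\varepsilon+V/\lambda)$. By Lemma 3, as long as (10) holds,
$$|\xi|\le C(\varepsilon_0+V/\lambda),\qquad |v_2|\le V+|e|\le C(V+\varepsilon_0\lambda).$$
For $\alpha=0$, the test never fails. For $\alpha>0$, take $\varepsilon_0$ small and $C_1$ large, and suppose that $\lambda\ge C_1V^\alpha$. The displayed bounds give $A|v_2|^\alpha\le\lambda/2$. If $\kappa>0$, they also give $|\xi|\le r/4$, and we have $|\tilde u|\le UV^2+\Delta\le\lambda^2$. Since $v_2$ and $\xi$ are continuous, the test cannot fail in such a stage.

There is therefore a last stage, and its gain satisfies $\lambda_0\le\lambda\le\max\{\lambda_0,2C_1V^\alpha\}$. Applying (11) to this stage proves both bounds. Comparing the velocities at $y$ instead of $q_1$ changes nothing if $\kappa=0$, and adds at most $C\varepsilon|v_2|\le C\varepsilon\lambda$ otherwise. ∎

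## IV. Limits of synchronization

We now show that no scheme can improve on the order in Proposition 1, and we identify the coefficients. Put
$$K:=\kappa V^2+\sigma V,\qquad S:=\sqrt{\varepsilon\Delta+\varepsilon^2K}.$$

**Theorem 1.** *For every machine (1) there is $U_0$ with the following property. For each $U\ge U_0$ there are $\varepsilon_0,L,V_0>0$ such that, whenever $0<\varepsilon\le\varepsilon_0$, $V\ge V_0$ and $L\varepsilon\le\Delta\le V$,*
$$\tfrac25\,S\ \le\ E(V,\varepsilon,\Delta)\ \le\ 5\,S. \tag{13}$$
*For these $\varepsilon$ and $V$, the bound $E\ge\frac12\varepsilon\sqrt K$ holds for every $\Delta>0$.*

The factors in (13) do not depend on the machine or on its dimension. The upper factor is obtained by a set-membership scheme that knows $V$. With $\lambda_0=\sqrt{\Delta/\varepsilon}$ and $L\ge A^2$, the explicit follower of Section III has velocity error at most $CS$ and phase error at most $C\varepsilon$.

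The proof compares motions that produce the same data, as is usual in detectability theory and optimal recovery [3], [22]. In both halves, a small number $\nu>0$ is fixed first. Then $\varepsilon_0$, $1/L$ and $1/V_0$ are taken sufficiently small.

### A. Proof of the upper bound

At time $t$, select any admissible motion $\bar q$ on $[0,t]$ that is consistent with the data, and output its velocity transported to $y(t)$. Let $q$ be the true motion. Then $|\xi|\le2\varepsilon$ on $[0,t]$.

Put $h:=2\varepsilon/S$, and note that
$$\Delta+\varepsilon K=S^2/\varepsilon,\qquad \varepsilon\le S/\sqrt L.$$
We use Landau's argument [16]. Integrating $\nabla_t\xi$ over $[t-h,t]$ in a parallel frame gives
$$|e(t)|\le2S+\sup|\nabla_t\xi-e|+\frac1h\int_{t-h}^t|e(t)-e(\tau)|\,d\tau. \tag{14}$$
We claim that, for $t\ge2h$ and $\tau\in[t-h,t]$,
$$|e(t)-e(\tau)|\le\frac{2S^2}{\varepsilon}(t-\tau)+C\nu\,(S+|e(t)|). \tag{15}$$
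The middle term of (14) vanishes if $\kappa=0$. Otherwise it is $O(\varepsilon^2V)\le\nu S$, and so is the error made in comparing velocities at $y$. Thus (14) and (15) bound the error of the scheme by $(4+C\nu)S\le5S$. It remains to prove (15).

*Case $\alpha=1$.* By (2) and the triangle estimate, $|P\bar u-u|\le2\Delta+C\varepsilon^2V^2$. Also $|R(\xi,\dot q)\dot q|\le2\kappa\varepsilon V^2$. Hence (7) yields
$$|\nabla_te|\le(2+\nu)S^2/\varepsilon+b|e|,\qquad b:=C(1+\varepsilon V).$$
Since $bh\le C/\sqrt L+C\varepsilon\le\nu$, Gronwall's inequality gives (15).

*Case $\alpha=0$.* The vector $e+G(\bar q)-G(q)$ has derivative $\bar u-u$. Therefore
$$|e(t)-e(\tau)|\le2\Delta(t-\tau)+C\varepsilon,$$
which implies (15).

*Case $\alpha=1/2$.* By (8), $|\dot e|\le CS^2/\varepsilon+C|e|$. Gronwall's inequality and (14) first give the rough bound $|e|\le CS$ at all times after $h$.

Split $[\tau,t]$ into at most $1+1/\nu$ intervals of length at most $\nu h$. On such an interval $I$, the vector $\xi$ differs from its initial value $\xi_I$ by at most $CS\nu h=O(\nu\varepsilon)$. Write
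$$D(q+\xi_I)-D(q)=\int_0^1\partial_{\xi_I}D(q+\theta\xi_I)\,d\theta,$$
and apply (4) to the translated paths $q+\theta\xi_I$. This gives
$$\Big|\int_I\big(D(q+\xi)-D(q)\big)\dot q\,dt\Big|\le2\varepsilon(\sigma V|I|+C)+C\nu\varepsilon V|I|.$$
The last term of (8) integrates to at most $CSh=O(\varepsilon)$. Summing over the intervals, we obtain
$$|e(t)-e(\tau)|\le2(\Delta+\varepsilon\sigma V)(t-\tau)+C\nu\varepsilon Vh+C\varepsilon/\nu.$$
Here $\varepsilon Vh\le2S/\sigma$, and $\varepsilon/\nu\le\nu S$ for large $L$. This proves (15). ∎

### B. Proof of the lower bound

*Step 1: Repeating an ambiguity.* Suppose that two admissible motions start at rest at the same phase $x$ and are consistent with the same data on $[0,T]$. Suppose also that their velocities at time $T$, transported to $y(T)$, differ by at least $2\mu$. Then $E\ge\mu$.

Indeed, whatever data came before, a scheme has error at least $\mu$ at time $T$ for one of the two motions. Let the leader follow that one, brake along a geodesic, and return slowly to rest at $x$, with exact data during the return. This is admissible for large $V$. Repeating the cycle produces one motion on which the error is at least $\mu$ at arbitrarily late times.

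*Step 2: The input error.* Take $y\equiv x$, $\tilde u\equiv0$, a unit vector $J$, and the motions $\exp_x(\pm\Delta t^2J/4)$ for $t\le2\sqrt{\varepsilon/\Delta}$. They stay within $\varepsilon$ of $x$ and reach the speed $\sqrt{\varepsilon\Delta}$. Their inputs are at most $\Delta/2+C\sqrt{\varepsilon\Delta}\le\Delta$. By Step 1,
$$E\ge\sqrt{\varepsilon\Delta}. \tag{16}$$

*Step 3: A pair of fast motions.* Assume that $\alpha>0$, and let $\Delta>0$ be arbitrary. Put $\rho:=5\varepsilon/8$ and $V_1:=(1-\nu)V$. We specify a phase $x$, a unit vector $J$ and a curve $y$ below.

While the data are $(x,0)$, move two leaders from $x$ to rest at $\exp_x(\pm\rho J)$, slowly enough that their inputs stay below $\Delta$. Restart the clock. Now let $y$ leave $x$ from rest, report $\tilde u=\nabla_t\dot y+D(y)\dot y$, and drive each leader with the parallel transport of $\tilde u$.

Let $\xi$ and $e$ describe either leader relative to $y$. In the time $s:=V_1^\alpha t$, put $Y:=(\xi,z)$ with $z:=e/V_1^\alpha$. We will choose $y$ so that, in a parallel frame and while $|Y|$ is small,
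$$\frac{dY}{ds}=\begin{pmatrix}0&I\\-\mathcal B(s)&0\end{pmatrix}Y+O\big(|Y|^2+V^{-1/2}|Y|\big), \tag{17}$$
where $\mathcal B$ is bounded and, for a constant matrix $B$ of norm $k>0$,
$$\Big\|\int_0^s(\mathcal B-B)\Big\|\le C\nu\qquad\text{for }0\le s\le k^{-1/2}. \tag{18}$$

If $\alpha=1$, choose $x$ and a unit vector $v$ for which $B:=R(\cdot,v)v$ has norm $k=\kappa$. Let $\gamma$ be the geodesic with $\gamma(0)=x$ and $\dot\gamma(0)=v$. Choose a smooth zigzag $\phi$ on $[0,k^{-1/2}]$ with $\phi(0)=\phi'(0)=0$, $|\phi|\le\nu$ and $|\phi'|\le1$, such that $|\phi'|=1$ outside a set of measure $\nu$. Set $y=\gamma(\phi(s))$. Then (7) gives (17) with $\mathcal B=(\phi')^2R(\cdot,\dot\gamma)\dot\gamma$, and (18) follows.

If $\alpha=1/2$, choose a smooth closed unit-speed path $c$ for which $B:=B_c$ has norm $k\ge(1-\nu)\sigma$. Let $x=c(0)$. Let $y$ run along $c$, accelerating uniformly to the speed $V_1$ in time $1/V$ and then keeping that speed. Then (8) gives (17), where $\mathcal B$ is the map $J\mapsto\partial_JD(y)\dot y/V_1$. By (3), $\int_0^s\mathcal B=sB+O(V^{-1/2})$, with a constant depending on $c$. Hence (18) holds for large $V$.

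In both cases $|\tilde u|\le U_0V^2$, where $U_0$ depends only on the machine and on $\nu$.

*Step 4: The pair separates in velocity.* Choose the unit vector $J$ so that $|BJ|=k$. Let $\xi_0$ solve $\xi_0''=-B\xi_0$ with $\xi_0(0)=J$ and $\xi_0'(0)=0$. Its power series gives
$$\max_{0\le s\le k^{-1/2}}|\xi_0(s)|\le\cosh1<1.55,\qquad |\xi_0'(k^{-1/2})|\ge(2-\sinh1)\sqrt k>0.82\sqrt k.$$
Subtract the integral equations for $Y$ and $\pm\rho(\xi_0,\xi_0')$. The term containing $(\mathcal B-B)\xi_0$ is $O(\nu\rho)$, by (18) and integration by parts. Gronwall's inequality and continuation then yield
$$Y=\pm\rho\,(\xi_0,\xi_0')+\rho\,O(\nu+\rho+V^{-1/2})\qquad\text{on }[0,k^{-1/2}].$$
The constants here do not depend on $U$.

Since $1.55\cdot\frac58<1$, both leaders stay within $\varepsilon$ of $y$. Their speeds are at most $V_1+C\varepsilon V\le V$, so both are admissible. Since $0.82\cdot\frac58>\frac12$, their final velocities differ by at least $\varepsilon\sqrt K$ when $\nu$ is small. Step 1 gives $E\ge\frac12\varepsilon\sqrt K$, which is trivially true when $\alpha=0$.

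Together with (16), this gives $S^2\le5E^2$. Finally, $1/\sqrt5>2/5$. ∎

The theorem also decides when a quasi-ISS estimate can be replaced by an ISS one.

**Corollary 1.** *With $U$ and $\varepsilon_0$ as in Theorem 1, the following are equivalent.*

1. *For some $\varepsilon\in(0,\varepsilon_0]$ and $\Delta>0$, the error $E(V,\varepsilon,\Delta)$ stays bounded as $V\to\infty$.*
2. *$\kappa=\sigma=0$.*
3. *The inertia is flat and, in Euclidean coordinates, a substitution $p=v+G(q)$ brings (1) to the output-injection form $\dot q=p-G(q)$, $\dot p=u$.*

*In this case, the follower (9) with any fixed $\lambda\ge A$ satisfies the ISS estimate (11) for $\varepsilon\le\varepsilon_0$, from every initial state and with no bound on the leader's speed or input.*

*Proof:* Theorem 1 shows that 1 implies 2. Lemma 1 shows that 2 and 3 are equivalent. If 2 holds, the test (10) is always satisfied. Taking $\varepsilon_0\le r/8$, Lemma 3 then gives the last assertion, and hence 1. ∎

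## V. Phase-dependent damping

### A. Generators and networks

The phase-dependent generator of [8, Sec. V] is
$$\dot\theta_1=\omega_1,\qquad \dot\omega_1=-k(\theta_1-\omega_0t)-D_1(\theta_1)\omega_1+f(t),$$
with $f$ known. In one dimension $\kappa=\sigma=0$, and $p=\omega_1+\int D_1\,d\theta_1$ is the classical Liénard variable. Reconstructing the input from the unwrapped measurement, as in [8], gives $\Delta=k\varepsilon$. For small $\varepsilon$ and $\lambda\ge A$, Lemma 3 yields
$$\limsup_{t\to\infty}|\omega_2-\omega_1|\le C(\lambda+k/\lambda)\varepsilon,\qquad \limsup_{t\to\infty}|\theta_2-\theta_1|\le C(1+k/\lambda^2)\varepsilon.$$
The speed does not appear, and the phase does not drift. The function $D_1$ may be any smooth periodic function.

Corollary 1 also applies to any network of rotors with constant inertias and with all phases measured, if the damping torque on rotor $i$ is
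$$D_i(\theta_i)\omega_i+\sum_jD_{ij}(\theta_i-\theta_j)(\omega_i-\omega_j)$$
with smooth periodic coefficients. Each term is a total time derivative, so $\sigma=0$.

The situation changes when the phase of one rotor modulates the friction of another. For two unit inertias, take
$$D=\operatorname{diag}(d_1,\ d_2+\mu\sin\theta_1),\qquad \mu>0.$$
Then $\|B_c\|\le\mu$, with equality on the circle $\theta_1=0$, so $\sigma=\mu$. In the range of Theorem 1, the optimal error is within absolute factors of $\sqrt{\varepsilon\Delta+\mu\varepsilon^2V}$, whatever the values of $d_1$ and $d_2$.

### B. Delay attacks at constant torque

The lower bound in Section IV uses a leader that starts and stops repeatedly. The damping obstruction is also present in periodic rotation under a known constant torque, with no unknown load. The attacker only has to delay the measurement.

**Proposition 2.** *Let $Q=\mathbb R^n/\Lambda$ have constant inertia, and let $\sigma>0$. There are $c_1,C_1,\varepsilon_1>0$ such that, for $0<\varepsilon\le\varepsilon_1$ and $V\ge C_1/\varepsilon^2$, the following objects exist: a constant input $u$ with $|u|\le C_1V$, a periodic solution $q$ of (1) with speed at most $V$, and a delay $h>0$, such that*
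$$\max_t\operatorname{dist}\big(q(t+h),q(t)\big)\le\varepsilon,\qquad \max_t|\dot q(t+h)-\dot q(t)|\ge c_1\varepsilon\sqrt V.$$
*Consequently, any scheme that receives $y=q(t)$ and the exact input has steady-state error at least $c_1\varepsilon\sqrt V/2$ for one of the leaders $q(t)$ and $q(t+h)$.*

*Proof:* Expand $D(x)=\sum_jD_j\exp(2\pi i\,j\cdot x)$ over the dual lattice. The matrix $D$ is a Jacobian exactly when $D_j$ vanishes on $j^\perp$ for every $j\ne0$. Each $j^\perp$ is spanned by vectors of $\Lambda$. By Lemma 1, there are therefore $j\ne0$ and $a\in\Lambda\cap j^\perp$ with $D_ja\ne0$. The function
$$g(x):=\int_0^1D(x+\theta a)a\,d\theta$$
has $D_ja$ as its $j$th Fourier coefficient, so it is not constant. Choose $x$ and $b\in\Lambda$ such that $\tau\mapsto g(x+\tau b)$ is not constant. Let $\bar g$ be its mean, and choose $\tau_1$ with $2\mu:=|g(x+\tau_1b)-\bar g|>0$.

For a small $\delta>0$ and a large integer $N$, put $T:=\delta/N$ and $\tau:=t/T$. We look for a solution
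$$q=x+(Na+b)\tau+w(\tau)$$
with $w$ of period one. Equation (1) becomes
$$w''=T^2u-\delta F_w,\qquad F_w:=D(q)\Big(a+\frac{b+w'}N\Big).$$
Let $\bar F_w$ be the mean of $F_w$. On the unit ball of periodic $C^1$ functions, $F_w$ is bounded uniformly in $N$. Send $w$ to the periodic function of mean zero whose second derivative is $-\delta(F_w-\bar F_w)$. This map is continuous, and its values have $C^2$ norm at most $C\delta$. For small $\delta$, Schauder's theorem gives a fixed point $w$. It solves (1) for the constant input $u=\delta\bar F_w/T^2$. Both $|\dot q|$ and $|u|$ are at most $CN^2/\delta$.

For a positive integer $m$, let $h:=mT/N$. Since $ma\in\Lambda$ and $w'$ is bounded,
$$\operatorname{dist}\big(q(t+h),q(t)\big)\le Cm/N\qquad\text{for all }t.$$
The velocities differ by
$$\dot q(t+h)-\dot q(t)=-N\int_\tau^{\tau+m/N}(F_w-\bar F_w).$$
On an interval $[\tau,\tau+1/N]$, the term $Na\tau$ advances by $a$, while $b\tau+w$ changes by $O(1/N)$. The mean of $F_w$ over this interval is therefore $g(x+\tau b)+O(\delta+1/N)$. In particular, $\bar F_w=\bar g+O(\delta+1/N)$. At $\tau=\tau_1$, we obtain
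$$|\dot q(t+h)-\dot q(t)|\ge m\big(2\mu-C(\delta+m/N)\big)\ge m\mu,$$
provided that $\delta$ and $m/N$ are small.

Fix such a $\delta$, and take $N=\lfloor\sqrt{\delta V/C}\rfloor$ and $m=\lfloor\varepsilon N/C\rfloor$. The hypotheses ensure that $m\ge1$ and that $m/N$ is small, and the two estimates follow. Both leaders are consistent with the same data, and their velocity gap recurs in every period. This proves the last assertion. ∎

## VI. Concluding Remarks

For small phase disturbances and high speeds, we determined the best possible synchronization error up to absolute factors. Its growth with speed is linear when the inertia is curved, is a square root when the inertia is flat but the damping is not a Jacobian, and is absent otherwise. One explicit procedure attains the optimal order in all three cases.

The results concern the stage before the machines are connected, and they assume that the follower's input is not limited. We have not found the exact constant in (13). For curved inertia, our lower bound uses a leader with large, time-varying inputs, and we do not claim it for every prescribed input.

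## Appendix: Proof of Lemma 2

Put $c(\theta,t):=\exp_{q(t)}(\theta\xi(t))$ for $0\le\theta\le1$, and let $Y:=\partial_tc$. For fixed $t$, identify the tangent spaces along $c(\cdot,t)$ by parallel transport. Then $Y$ is a Jacobi field with
$$Y(0)=\dot q,\qquad Y(1)=\dot q+e,\qquad \partial_\theta Y(0)=\nabla_t\xi,\qquad |\partial_\theta^2Y|\le C|\xi|^2|Y|.$$
The function $Y-\dot q-\theta e$ vanishes at both endpoints. It and its derivative are therefore bounded by $C|\xi|^2\max|Y|$. For small $r_0$, this implies $\max|Y|\le2(|\dot q|+|e|)$. Evaluating the derivative at $\theta=0$ proves (5).

Extend $Z$ so that it is parallel in $\theta$. Then $\nabla_\theta\nabla_tZ=R(\partial_\theta c,Y)Z$, and integration gives
$$P\nabla_tZ-\nabla_t(PZ)=\int_0^1R_{c(\theta,t)}(\xi,Y)PZ\,d\theta.$$
Replacing $R_{c(\theta,t)}$ by $R_q$ and $Y$ by $\dot q$ produces an error of the size stated in (6).

For the triangle estimate, hold $q$ at the vertex opposite the shortest side. Move $\bar q$ along that side, keeping $Z$ parallel. Then (6) gives $|\nabla_t(PZ)|\le C|\xi||\dot{\bar q}||Z|$, and integration completes the proof. ∎
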